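# On the Number of Entropic Projections Needed for Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

With the entropy kernel, accelerated proximal gradient methods make $\tilde O(\sqrt{L/\epsilon})$ projections for composite convex minimization. Mirror-prox makes $\tilde O(L/\epsilon)$ for convex-concave problems and monotone variational inequalities. We show that the optimal numbers are $\tilde\Theta((L/\epsilon)^{1/3})$ and $\tilde\Theta((L/\epsilon)^{2/3})$ when the composite term has its domain in the unit simplex, $L$ is measured in the 1-norm, and only projections are counted. For minimization and convex-concave problems we assume smoothness on the whole space, and a randomized implementation does other work polynomial in the dimension and $L/\epsilon$. For variational inequalities the operator need only be defined on the simplex, but we do not bound the other work. The lower bounds hold for randomized methods once the dimension exceeds a fixed polynomial in $L/\epsilon$.

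**Key words.** Convex-concave optimization, monotone variational inequality, entropic projection, cutting plane, Steiner point, projection complexity.

## 1 Introduction

Let $\Delta$ be the unit simplex in $\mathbb R^n$, $n\ge2$, and let $P$ be proper, lower semicontinuous (lsc) and convex, with $\mathrm{dom}P\subseteq\Delta$. The entropy kernel and its Bregman distance on $\Delta$ are

$$h(x)=\sum_i x_i\ln(nx_i),\qquad D(x,y)=\sum_i x_i\ln(x_i/y_i).$$

We access $P$ only through

$$\arg\min_x\{\langle w,x\rangle+P(x)+\alpha h(x)\},\qquad w\in\mathbb R^n,\ \alpha>0, \tag{1}$$

and call one evaluation of (1) a *projection*. If $P$ is the indicator function of a set $X$, this is a Kullback–Leibler projection onto $X$. It is explicit for $X=\Delta$. It is a matrix scaling problem for a transportation polytope, and a maximum-entropy problem when $X$ is given by moment constraints.

As in Tseng [21, Section 5], we seek $y\in\mathrm{dom}P$ with

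$$e(y):=\sup_{x\in\mathrm{dom}P}\{E(x,y)-P(x)+P(y)\}\le\epsilon, \tag{2}$$

in three cases. Lipschitz constants are taken from $\|\cdot\|_1$ to $\|\cdot\|_\infty$, and $0<\epsilon\le L$.

**(A) Convex minimization.** Here $f$ is convex, $F=\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $E(x,y)=f(y)-f(x)$. Then $e$ is the error in $f+P$.

**(B) Convex-concave optimization.** Here $x=(u,v)$, and $\phi$ is convex-concave and differentiable on $\mathbb R^n$. Each partial gradient is $L_0$-Lipschitz in its own block and $L_1$-Lipschitz in the other block, with $L_0>0$. We set $L=\max\{L_0,L_1\}$, $F=(\nabla_u\phi,-\nabla_v\phi)$, and

$$E((u,v),(u',v'))=\phi(u',v)-\phi(u,v').$$

If $P=P_1(u)+P_2(v)$, then $e$ is the duality gap. A product of two simplices fits this format after scaling by $1/2$.

**(C) Monotone variational inequality.** Here $F:\Delta\to\mathbb R^n$ is monotone and $L$-Lipschitz, and $E(x,y)=\langle F(x),y-x\rangle$. Then $e$ is the dual gap function.

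Tseng's framework unifies the accelerated methods of Nesterov [17] and of Auslender and Teboulle [2], which solve (A) in $O(\sqrt{L\ln n/\epsilon})$ iterations. It also extends Nemirovski's mirror-prox [16], which solves (B) and (C) in $O(L\ln n/\epsilon)$ iterations. The cost of projecting is a recurring concern in [21], and one of its new variants is designed to need one projection per iteration in place of two. Cutting planes are also admitted there, though without a better bound.

This raises the question of how many projections are necessary. For gradient evaluations in case (A), the answer is known: in high dimension, deterministic methods need $\sqrt{L/\epsilon}$ of them, up to logarithms [9]. We show that polynomially fewer projections suffice, and we determine the exponents. Below, $\tilde O$ and $\tilde\Theta$ hide powers of $\ln n$ and $\ln(2L/\epsilon)$.

| Case | Projections in [21] | Optimal number of projections |
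|---|---|---|
| (A) | $\tilde O((L/\epsilon)^{1/2})$ | $\tilde\Theta((L/\epsilon)^{1/3})$ |
| (B) | $\tilde O(L/\epsilon)$ | $\tilde\Theta((L_0/\epsilon)^{1/3}+(L_1/\epsilon)^{2/3})$ |
| (C) | $\tilde O(L/\epsilon)$ | $\tilde\Theta((L/\epsilon)^{2/3})$ |

The upper bounds are Corollaries 1 and 2. They hold in every dimension, with unrestricted access to $f$, $\phi$ or $F$. In cases (A) and (B), a randomized implementation needs only polynomially many gradient evaluations and other operations (Proposition 2). The lower bounds (Proposition 3) hold for randomized methods when $n$ is at least a polynomial in $L/\epsilon$. The same example shows that the Euclidean analogue of (A) admits no such saving.

Sliding methods save gradient evaluations rather than projections [12], and Thekumparampil et al. [20] save Euclidean projections for nonsmooth objectives. Karmarkar, O'Carroll and Sidford [10] solve matrix games on full simplices with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, which is optimal up to logarithms for deterministic methods [11]. In that problem the projection is explicit and the matrix is unknown.

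The closest work in technique is that of Martínez-Rubio and Guzmán [15], Martínez-Rubio et al. [14], and Loginov et al. [13]. These papers reduce the number of gradient evaluations when the geometry is mismatched, for example for Euclidean smoothness on the $\ell_1$-ball, where the rate is $\tilde O(1/k^3)$ [14]. From [14, 15] we take the idea of querying at slowly moving centers. It rests on the movement bound for Steiner points of Bubeck et al. [4], and our center is a Gaussian version of Sellke's functional Steiner point [19]. Our problems have no such mismatch, and we apply the idea to the values of $F$. The local norm that governs an entropic projection changes during the run, so the Gaussian covariance must change too. We pay for this with penalties on growing coordinates, a device related to width reduction [5] and to the doubling rule in [1].

## 2 Basic properties of entropy and Gaussian perturbations

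Write $\ell=1+\ln n$, and let $\mathbf e_i$ be the $i$th unit vector. We use that $0\le h\le\ln n$ on $\Delta$, that $h$ is 1-strongly convex in $\|\cdot\|_1$, and that $D$ is jointly convex. Also, for $x,z\in\Delta$,

$$\lim_{\theta\downarrow0}\frac{(1-\theta)h(z)+\theta h(x)-h(z+\theta(x-z))}{\theta}=D(x,z)\in[0,\infty]. \tag{3}$$

The first property below is [21, Property 2]; by (3) it remains true on the boundary of $\Delta$. The second is the variational formula for relative entropy. For this formula and the other standard probabilistic inequalities that we use, see [3].

**Property 1** *If $\psi$ is proper and convex with $\mathrm{dom}\,\psi\subseteq\Delta$, and $z$ minimizes $\psi+h$, then $\psi(x)+h(x)\ge\psi(z)+h(z)+D(x,z)$ for all $x\in\Delta$.*

**Property 2** *For $x,y\in\Delta$ and $a\in\mathbb R^n$, we have $\langle a,x\rangle-D(x,y)\le\ln\sum_i y_i\exp(a_i)$.*

In the next two properties, $\xi$ has independent centered Gaussian coordinates with variances $s_i\ge0$, and $s=\sum_i s_i$.

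**Property 3** *If $V:\mathbb R^n\to\mathbb R$ is concave and $\nabla V$ is $M$-Lipschitz, then for every $a$,*

$$V(a)-Ms/2\le\mathbb EV(a+\xi)\le V(a),\qquad -\mathbb E\langle\xi,\nabla V(\xi)\rangle\le Ms.$$

**Proof.** The upper bound on $\mathbb EV$ is Jensen's inequality. For the lower bound, add the coordinates of $\xi$ one at a time. The $i$th addition lowers the expectation by at most $Ms_i/2$. Finally, $\partial_iV(\xi-\xi_i\mathbf e_i)$ is independent of $\xi_i$ and lies within $M|\xi_i|$ of $\partial_iV(\xi)$. ■

The last property is the Steiner point estimate in the form that we need.

**Property 4** *Let all $s_i>0$. Suppose $W\ge0$ has a Lipschitz gradient, $\|\nabla W\|_\infty^2\le2MW$, and $\mathbb EW(\xi)\le g$ with $g>0$. Then*

$$\sum_i s_i\,(\mathbb E\,\partial_iW(\xi))^2\le2g^2\ln(1+2Ms/g).$$

**Proof.** The case $W\equiv0$ is trivial. The right-hand side increases with $g$, so we may assume $g=\mathbb EW$. Write $\xi_i=\sqrt{s_i}\,\zeta_i$, and let $Q$ have density $W/g$ with respect to the standard Gaussian law of $\zeta$. Integration by parts gives

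$$\sqrt{s_i}\,\mathbb E\,\partial_iW=g\,\mathbb E_Q\zeta_i.$$

The variational formula with linear test functions, followed by Jensen's inequality, gives

$$\|\mathbb E_Q\zeta\|_2^2\le2\,\mathbb E_Q\ln(W/g)\le2\ln(\mathbb EW^2/g^2).$$

By the Gaussian Poincaré inequality, $\mathbb EW^2\le g^2+\sum_is_i\,\mathbb E(\partial_iW)^2\le g^2+2Msg$. ■

## 3 A perturbed cutting-plane method

We treat the three cases together through a convex function in the style of Fitzpatrick [7]. Let $L_0>0$, $L_1\ge0$ and $\max\{L_0,L_1\}\ge L$. We say that a proper lsc convex function $\Phi$ on $\Delta\times\mathbb R^n$ *represents* $F$ with constants $L_0,L_1$ if two conditions hold. First,

$$\Phi(x,w)\ge\langle w,y\rangle+\langle F(y),x-y\rangle\qquad\forall x,y\in\Delta,\ w\in\mathbb R^n. \tag{4}$$

In particular, $\Phi(x,w)\ge\langle w,x\rangle$. Second, for $p=(x,w)$ and $p'=(x',w')$ in $\mathrm{dom}\,\Phi$ and $\theta\in[0,1]$,

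$$\Phi(\theta p+(1-\theta)p')\le\theta\Phi(p)+(1-\theta)\Phi(p')-\frac{\theta(1-\theta)}{2L_0}\big(\|w-w'\|_\infty-L_1\|x-x'\|_1\big)_+^2. \tag{5}$$

Such functions are constructed in Sections 4 and 5. Put $E_\Phi(x,y)=\sup_w\{\langle w,y\rangle-\Phi(x,w)\}$.

A *cut* is a pair $(z,q)$ with $z\in\mathrm{dom}P$ and $q$ affine, such that $q(x)\le P(x)-P(z)$ on $\Delta$. If $\mathcal B$ is a finite set of cuts, every convex combination $(z_\lambda,q_\lambda)$ of its members is again a cut. Define

$$c_{\mathcal B}(x,w)=\Phi(x,w)+\max_{(z,q)\in\mathcal B}\{q(x)-\langle w,z\rangle\}.$$

These are constraints on primal-dual pairs, as in projective splitting [6]. The weights $\lambda$ range over a compact simplex, so the minimax theorem gives

$$\mathrm{gap}(\mathcal B):=-\inf c_{\mathcal B}=\min_\lambda\sup_{x\in\Delta}\{E_\Phi(x,z_\lambda)-q_\lambda(x)\}. \tag{6}$$

Adding cuts cannot increase this gap.

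Given $\mu>0$, a vector $\pi\ge0$ of penalties, and a perturbation $\xi\in\mathbb R^n$, let

$$\Psi_\xi(x,w)=c_{\mathcal B}(x,w)+2\mu h(x)+\mu\langle\pi,x\rangle-\langle\xi,w\rangle,\qquad V(\xi)=\min\Psi_\xi. \tag{7}$$

Evaluating $V$ requires no projection.

**Lemma 1** *Let $M=L_0+L_1^2/\mu$. The function $\Psi_\xi$ has a unique minimum point $(x_\xi,w_\xi)$, which is continuous in $\xi$, and*

$$\Psi_\xi(x,w)\ge V(\xi)+\mu D(x,x_\xi)+\frac1{2M}\|w-w_\xi\|_\infty^2\qquad\forall (x,w). \tag{8}$$

*Moreover, $V$ is concave and $\nabla V(\xi)=-w_\xi$ is $M$-Lipschitz.*

**Proof.** By the Cauchy–Schwarz inequality, $(a-L_1b)_+^2/L_0+\mu b^2\ge a^2/M$ for $a,b\ge0$. Hence (5) and the strong convexity of $h$ show that $\Psi_\xi-\mu h$ has a convexity surplus of at least $\theta(1-\theta)\|w-w'\|_\infty^2/(2M)$. So $\Psi_\xi$ is lsc and strongly convex, and it has a unique minimum point.

Compare this point with the points of the segment leading to $(x,w)$. Divide by $\theta$, and apply (3) to the remaining term $\mu h$. This gives (8).

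Adding (8) for $\xi$ and for $\xi'$ yields

$$\langle\xi'-\xi,w_{\xi'}-w_\xi\rangle\ge\|w_{\xi'}-w_\xi\|_\infty^2/M+\mu\|x_{\xi'}-x_\xi\|_1^2,$$

which gives continuity and the Lipschitz bound. Finally, $V$ is a minimum of affine functions of $\xi$, and $-w_\xi$ is a continuous supergradient. ■

In the method, $\pi$ is integer and determines the noise. We always put $\nu_i=2^{\pi_i}/n$, and we let $\xi$ have independent centered Gaussian coordinates with variances $\sigma^2\nu_i$. Let $x^c=(1/n,\dots,1/n)$.

**Algorithm 1** *Let $z_0$ be the projection (1) with $w=F(x^c)$ and $\alpha=L/\ell$. Let $q_0(x)=\langle F(x^c),z_0-x\rangle-L$, $\mathcal B=\{(z_0,q_0)\}$ and $\Gamma=5L$. Go to 1.*

1. *If $\Gamma\le\epsilon/2$, output $z_\lambda$ for a $\lambda$ that attains the minimum in (6) within $\epsilon/2$, and stop. Otherwise start a phase with $\pi=0$, $k=0$, and*
$$\mu=\frac{\Gamma}{48\ell},\qquad M=L_0+\frac{L_1^2}{\mu},\qquad\Lambda=\sqrt{M\mu},\qquad\sigma^2=\frac{\mu}{4M}.$$
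*Let $\tau$ be the largest of $1,\frac12,\frac14,\dots$ such that*
$$\kappa\tau^3\le\Big(\frac{\Gamma}{400\Lambda}\Big)^2,\qquad\text{where }\kappa=\ln\frac{30\ell}{\tau}, \tag{9}$$
*and put $\eta=1/(6\Lambda\sqrt{\kappa\tau})$.*

2. *Let $(\hat x,\hat w)=\mathbb E(x_\xi,w_\xi)$. Choose a positive $\tilde x\in\Delta$ and a vector $\tilde w$ with*
$$\frac{\hat x_i}{1+\tau}\le\tilde x_i\le\hat x_i+\frac1n\quad\forall i,\qquad\|\tilde w-\hat w\|_\infty\le\Lambda\tau. \tag{10}$$
*If $S=\{i:\tilde x_i>2\nu_i\}$ is nonempty, increase $\pi_i$ by 1 for each $i\in S$ and repeat step 2.*

3. *Add to $\mathcal B$ the pair*
$$z=\arg\min_x\Big\{\langle\tilde w,x\rangle+P(x)+\frac1\eta D(x,\tilde x)\Big\}, \tag{11}$$
$$q(x)=\langle\tilde w,z-x\rangle+\frac1\eta\Big(D(z,\tilde x)+\sum_i x_i\ln\frac{\tilde x_i}{z_i+\tau/n}\Big). \tag{12}$$
*Set $k\leftarrow k+1$. If $k<28\ell/\tau$, go to 2. Otherwise set $\Gamma\leftarrow\Gamma/2$ and go to 1.*

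**Note 1:** The step (11) is one projection. Step 2 makes none. It doubles $\nu_i$ only when $\nu_i<1/2$, so $\pi_i\le\log_2n$. Hence step 2 is repeated at most $n\log_2n$ times in a phase.

**Note 2:** If $x^\circ\in\Delta$ and $\|x^\circ-\hat x\|_\infty\le\tau/(2n)$, then $\tilde x_i=(x_i^\circ+\tau/(2n))/(1+\tau/2)$ satisfies (10), and $\tilde x_i\ge\tau/(3n)$. With $x^\circ=\hat x$ and $\tilde w=\hat w$, the method is deterministic.

The source of the saving is as follows. Each new cut forces the center to move, so that roughly

$$\Gamma\lesssim D(\hat x^{\rm new},\hat x)/\eta+\eta\sum_i\hat x_i(\hat w_i^{\rm new}-\hat w_i)^2.$$

Suppose $\mathbb EV$ rises by only $\mu\tau$. Strong convexity bounds the last sum by $O(\Lambda^2\tau)$, which leads to the classical rates. Property 4 improves this to about $\Lambda^2\tau^2$, provided $\hat x\lesssim\nu$. Balancing the two terms then gives $\Gamma\lesssim\Lambda\tau^{3/2}$.

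**Proposition 1** *Suppose $\Phi$ represents $F$ with constants $L_0,L_1$. Let $N=2+(L_0/\epsilon)^{1/3}+(L_1/\epsilon)^{2/3}$. Then Algorithm 1 makes $O(N\ell\ln^{1/3}(N\ell))$ projections, and its output $y\in\mathrm{dom}P$ satisfies*

$$E_\Phi(x,y)-P(x)+P(y)\le\epsilon\qquad\forall x\in\mathrm{dom}P.$$

**Proof.** The pair $(z_0,q_0)$ is a cut because $0\le\alpha h\le L$. The pair (11), (12) is a cut by Property 1 and

$$D(x,z)-D(x,\tilde x)\ge\sum_ix_i\ln\frac{\tilde x_i}{z_i+\tau/n}.$$

By (4) with $y=z_0$, the initial gap is at most $\max_x\langle F(z_0)-F(x^c),z_0-x\rangle+L\le5L$.

We show that a phase starting with gap at most $\Gamma$ ends with gap at most $\Gamma/2$. The assertion about $y$ then follows from (6). Suppose instead that the gap exceeds $\Gamma/2=24\mu\ell$ throughout the phase. We track $\bar V=\mathbb EV(\xi)$.

*Range of $\bar V$.* At the start, $\|\nu\|_1=1$, so Property 3 gives $\bar V\ge-48\mu\ell-\mu/8$. At all times $2h(x)+\langle\pi,x\rangle\le3.5\ell$ on $\Delta$, so

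$$\bar V\le V(0)\le-20.5\,\mu\ell. \tag{13}$$

Thus $\bar V$ can rise by at most $28\mu\ell$. Step 3 never lowers it.

*Effect of step 2.* Write $\nu(S)=\sum_{i\in S}\nu_i$, and similarly for other vectors. First raise the penalties on $S$ while keeping the law of $\xi$ fixed. By (8) and Property 2, $V(\xi)$ rises by at least

$$\mu\min_{x\in\Delta}\{D(x,x_\xi)+x(S)\}\ge-\mu\ln\big(1-(1-\exp(-1))\,x_\xi(S)\big)\ge0.63\,\mu\,x_\xi(S).$$

For $i\in S$, (10) gives $\hat x_i\ge\tilde x_i-1/n\ge\nu_i$. So $\bar V$ rises by at least $0.63\,\mu\,\nu(S)$.

Doubling $\nu$ on $S$ then adds independent noise of total variance $\sigma^2\nu(S)$. By Property 3, this lowers $\bar V$ by at most $\mu\,\nu(S)/8$. Hence $\bar V$ gains at least $\mu\,\nu(S)/2$, while $\|\nu\|_1$ grows by $\nu(S)$. It follows that throughout the phase

$$\|\nu\|_1\le1+56\ell\le57\ell.$$

By (7), (13) and Property 3, we therefore always have

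$$\mathbb E\,c_{\mathcal B}(x_\xi,w_\xi)\le\bar V+\mathbb E\langle\xi,w_\xi\rangle\le-20.5\,\mu\ell+\tfrac{57}4\mu\ell\le-\Gamma/8. \tag{14}$$

*Effect of step 3.* We claim that each new cut raises $\bar V$ by more than $\mu\tau$. Suppose some cut does not. Use primes for quantities just after it is added, and put $W=V'-V$ and $(x',w')=\mathbb E(x'_\xi,w'_\xi)$. Since $\Psi'_\xi\ge\Psi_\xi$, (8) gives

$$W(\xi)\ge\mu D(x'_\xi,x_\xi)+\frac1{2M}\|w'_\xi-w_\xi\|_\infty^2.$$

Also $\nabla W(\xi)=w_\xi-w'_\xi$ and $\mathbb EW\le\mu\tau$. Jensen's inequality and Property 4 with $g=\mu\tau$ yield

$$D(x',\hat x)\le\tau,\qquad\|w'-\hat w\|_\infty^2\le2\Lambda^2\tau,\qquad\sum_i\nu_i(w'_i-\hat w_i)^2\le8\kappa\Lambda^2\tau^2. \tag{15}$$

Let $a=\eta(w'-\tilde w)$. Using (10), (15), $\tilde x\le2\nu$ and $\kappa\ge3$, we obtain

$$D(x',\tilde x)\le2\tau,\qquad\|a\|_\infty\le1,\qquad\sum_i\tilde x_ia_i^2\le\eta^2\Lambda^2\tau^2(32\kappa+2)\le\tfrac{33}{36}\tau. \tag{16}$$

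Now apply (14) to the enlarged set of cuts. Jensen's inequality and $\Phi(x',w')\ge\langle w',x'\rangle$ give

$$\langle w',x'-z\rangle+q(x')\le-\Gamma/8.$$

By concavity of the logarithm, $\sum_ix_i'\ln((z_i+\tau/n)/\tilde x_i)\le D(x',\tilde x)+\tau$. Substituting (12) thus yields

$$\begin{aligned}
\frac{\eta\Gamma}8&\le\langle a,z-x'\rangle-D(z,\tilde x)+D(x',\tilde x)+\tau\\
&\le\ln\sum_i\tilde x_i\exp(a_i)+\ln\sum_i\tilde x_i\exp(-a_i)+2D(x',\tilde x)+\tau\\
&\le2\sum_i\tilde x_i(\cosh a_i-1)+5\tau\ \le\ 6\tau.
\end{aligned} \tag{17}$$

The second inequality uses Property 2 twice. The third uses $\ln t\le t-1$ and (16). The last uses (16) and $2(\cosh t-1)\le1.09\,t^2$ for $|t|\le1$.

Hence $\Gamma\le288\Lambda\sqrt\kappa\,\tau^{3/2}$, contrary to (9). This proves the claim. The phase adds at least $28\ell/\tau$ cuts, so $\bar V$ rises by more than $28\mu\ell$, a contradiction.

*Number of projections.* Put $B_\Gamma=(L_0/\Gamma)^{1/3}+(L_1/\Gamma)^{2/3}$. In every phase $(\Lambda/\Gamma)^{2/3}\le B_\Gamma\le2N$, so (9) gives $1/\tau=O((1+B_\Gamma)\ln^{1/3}(N\ell))$. There are $O(\ln N)$ phases, and the numbers $B_\Gamma$ sum to $O(N)$. ■

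## 4 $\tilde O((L_0/\epsilon)^{1/3}+(L_1/\epsilon)^{2/3})$ projections for convex and convex-concave optimization

Case (A) is case (B) with no block $v$, and with $L_0=L$, $L_1=0$. In both cases we take

$$\Phi(x,w)=\sup_{y\in\mathbb R^n}\{\langle w,y\rangle-E(x,y)\}.$$

In case (A) this is $f(x)+f^*(w)$.

**Corollary 1** *In case (B), Algorithm 1 finds $y$ with $e(y)\le\epsilon$ using $O(N\ell\ln^{1/3}(N\ell))$ projections, with $N$ as in Proposition 1. In case (A) it uses*

$$O\big((L/\epsilon)^{1/3}\,\ell\,\ln^{1/3}(2L\ell/\epsilon)\big)$$

*projections.*

**Proof.** The function $E$ is concave in $x$ and convex in $y$. Its gradient $\nabla_yE$ is $L_0$-Lipschitz in $y$ and $L_1$-Lipschitz in $x$. So $\Phi$ is proper, lsc and convex, and $E_\Phi=E$ by Fenchel duality. Convex-concavity of $\phi$ gives $E(x,y)\le\langle F(y),y-x\rangle$, which implies (4).

To prove (5), fix $y,d\in\mathbb R^n$ and write $(x_\theta,w_\theta)=\theta p+(1-\theta)p'$. Evaluate the suprema defining $\Phi(p)$ and $\Phi(p')$ at $y+(1-\theta)d$ and $y-\theta d$, respectively. Smoothness in $y$ and concavity in $x$ give

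$$\begin{aligned}
\theta\Phi(p)+(1-\theta)\Phi(p')\ge{}&\langle w_\theta,y\rangle-E(x_\theta,y)\\
&+\theta(1-\theta)\Big(\langle w-w'-\nabla_yE(x,y)+\nabla_yE(x',y),d\rangle-\frac{L_0}2\|d\|_1^2\Big).
\end{aligned}$$

Maximize over $d$, use the $L_1$-Lipschitz bound, and then maximize over $y$. This gives (5), and Proposition 1 applies. ■

The slack in (10) allows the center to be computed by sampling.

**Proposition 2** *In cases (A) and (B), Algorithm 1 has a randomized implementation that succeeds with probability at least $3/4$. Besides the projections counted in Corollary 1, it uses $\mathrm{poly}(n,L/\epsilon)$ gradient evaluations, Gaussian samples, and real arithmetic operations (including $\exp$, $\ln$ and square roots).*

**Proof.** Scale so that $L=1$, and move a linear term into $P$ so that $F(x^c)=0$. Then $\mu,M,\Lambda,\tau,\eta$ and their reciprocals are polynomially bounded, and $\sigma\le1$. Minimizing (7) over $w$ gives

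$$V(\xi)=\min_{x\in\Delta}\max_\lambda\{2\mu h(x)+\mu\langle\pi,x\rangle+q_\lambda(x)-E(x,z_\lambda+\xi)\}. \tag{18}$$

This is a convex-concave problem on two full simplices. Apart from the term $2\mu h$, its operator has Lipschitz constant $K=O(1+\max_{(z,q)\in\mathcal B}\max_\Delta|q|)$.

We treat $2\mu h$ as the composite term of mirror-prox, whose steps are then explicit. By [21, Proposition 4 and Section 7], $O(K\ln(n|\mathcal B|)/\delta)$ iterations give a pair $(x^\delta,\lambda)$ with duality gap at most $\delta$.

Put $w^\delta=\nabla_yE(x^\delta,z_\lambda+\xi)$, and consider (7) for the single cut $(z_\lambda,q_\lambda)$. Its minimum is at least $V(\xi)-\delta$. Its value is at most $V(\xi)$ at $(x_\xi,w_\xi)$, and at most $V(\xi)+\delta$ at $(x^\delta,w^\delta)$. Applying (8) to both points gives

$$\|x^\delta-x_\xi\|_1\le4\sqrt{\delta/\mu},\qquad\|w^\delta-w_\xi\|_\infty\le4\sqrt{M\delta}.$$

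The case $\delta=0$ shows that $\|w_\xi\|_\infty\le4+\|\xi\|_1$. Since $\mathbb E\|\xi\|_1^2\le n^2$, the second moment of $w_\xi$ is polynomially bounded.

Take $\delta$ inverse polynomial, and average $(x^\delta,w^\delta)$ over polynomially many independent samples of $\xi$. By Chebyshev's inequality and Note 2, we obtain (10), with failure probability below any prescribed inverse polynomial. As long as (10) holds, the cuts (12), and hence $K$, stay polynomially bounded. By Note 1 only polynomially many centers are needed, so a union bound applies.

The final choice of $\lambda$ in step 1 is problem (18) with $\mu=0$ and $\xi=0$, and it is solved in the same way. ■

## 5 $\tilde O((L/\epsilon)^{2/3})$ projections for monotone variational inequality

In case (C) there is no potential function to conjugate. We show instead that the range of $F$ has small covering numbers in the sup-norm, and use them to build a strongly convex function. The argument is Maurey's empirical method [18]. A bias estimate of this kind for gradients appears in [8]; the proof below needs only monotonicity.

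Let $\|w\|_\circ=\min_{t\in\mathbb R}\|w-t\mathbf 1\|_\infty$ and $\rho=8L\sqrt\ell$. Let $G_K$ be the set of averages of $K$ vertices of $\Delta$, so that $|G_K|\le n^K$.

**Lemma 2** *In case (C), for every $x\in\Delta$ and integer $K\ge1$, some $y\in G_K$ satisfies $\|F(y)-F(x)\|_\circ\le\rho/\sqrt K$.*

**Proof.** Let $Y$ be the average of $K$ independent vertices drawn from the distribution $x$, and let $\bar F=\mathbb EF(Y)$. Changing one draw changes each coordinate of $F(Y)$ by at most $2L/K$. So the bounded differences inequality gives

$$\mathbb E\|F(Y)-\bar F\|_\infty\le L\sqrt{2\ell/K}.$$

Fix $i$, and put $Y_t=(1-t)Y+t\mathbf e_i$ for $t\in[0,1]$. Replacing one draw by $x$ moves $Y_t$ by at most $2/K$ and makes it independent of that draw. Averaging over the $K$ draws gives

$$\mathbb E\langle F(Y_t),Y-x\rangle\le4L/K. \tag{19}$$

Let $x_t=(1-t)x+t\mathbf e_i$. Monotonicity and (19) yield

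$$\begin{aligned}
0&\le\mathbb E\langle F(Y)-F(x_t),Y-x_t\rangle\le4L/K-t\langle\bar F-F(x_t),\mathbf e_i-x\rangle,\\
0&\le\mathbb E\langle F(Y_t)-F(x),Y_t-x\rangle\le4L/K+t\langle\mathbb EF(Y_t)-F(x),\mathbf e_i-x\rangle.
\end{aligned}$$

Both $\|F(x_t)-F(x)\|_\infty$ and $\|\mathbb EF(Y_t)-\bar F\|_\infty$ are at most $2Lt$. Taking $t=K^{-1/2}$, we get

$$|\langle\bar F-F(x),\mathbf e_i-x\rangle|\le8L/\sqrt K\qquad\forall i.$$

Thus $\|\bar F-F(x)\|_\circ\le8L/\sqrt K$. Since $8+\sqrt{2\ell}\le8\sqrt\ell$, some realization of $Y$ has the required property. ■

**Corollary 2** *In case (C), a deterministic method with unrestricted access to $F$ on $\Delta$ finds $y$ with $e(y)\le\epsilon$ using*

$$O\big((L/\epsilon)^{2/3}\,\ell^{5/3}\ln(2L\ell/\epsilon)\big)$$

*projections.*

**Proof.** Let $J$ be the least integer with $\rho2^{-J}\le\epsilon/8$. For $x\in\Delta$, put $y_0(x)=\mathbf e_1$. For $1\le j\le J$, let $y_j(x)\in G_{4^j}$ be given by Lemma 2. Then $\|F(y_j(x))-F(x)\|_\circ\le\rho2^{-j}$ for $0\le j\le J$.

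Let $S_j$ consist of the vectors $F(y_j(x))-F(y_{j-1}(x))$, $x\in\Delta$, each shifted by a multiple of $\mathbf 1$ to have sup-norm at most $3\rho2^{-j}$. Then $\ln|S_j|\le2\cdot4^j\ln n$. For a probability vector $p_j$ on $S_j$, let $h_j(p_j)$ be its relative entropy with respect to the uniform distribution. Define

$$\omega(w)=\min\Big\{\sum_{j=1}^J4^{-j}h_j(p_j)\ \Big|\ w=F(\mathbf e_1)+\sum_{j=1}^J\sum_{b\in S_j}p_j(b)\,b\Big\},$$

with $\omega(w)=\infty$ if there is no such decomposition. Then $\omega$ is lsc, and $0\le\omega\le2J\ell$ on its domain. For decompositions of two points $w,w'$,

$$\|w-w'\|_\infty^2\le\Big(3\rho\sum_j2^{-j}\|p_j-p_j'\|_1\Big)^2\le9\rho^2J\sum_j4^{-j}\|p_j-p_j'\|_1^2.$$

So $\omega$ is strongly convex in $\|\cdot\|_\infty$ with modulus $1/(9\rho^2J)$. Hence

$$\Phi(x,w)=\max_{y\in\Delta}\{\langle w,y\rangle+\langle F(y),x-y\rangle\}+\frac{\epsilon}{8J\ell}\,\omega(w)$$

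represents $F$ with $L_0=72\rho^2J^2\ell/\epsilon$ and $L_1=0$.

For each $x\in\Delta$, telescoping gives $w_x\in\mathrm{dom}\,\omega$ with $\|w_x-F(x)\|_\circ\le\epsilon/8$. For $y\in\Delta$, monotonicity then gives

$$\begin{aligned}
E_\Phi(x,y)&\ge\min_{y'\in\Delta}\{\langle w_x,y-y'\rangle+\langle F(y'),y'-x\rangle\}-\epsilon/4\\
&\ge\langle F(x),y-x\rangle-\epsilon/2.
\end{aligned}$$

Apply Proposition 1 with tolerance $\epsilon/2$. Here $N=O((L\ell J/\epsilon)^{2/3})$ and $J=O(\ln(2L\ell/\epsilon))$. ■

## 6 A worst-case example

We now show that the exponents cannot be improved. The smooth part is fixed and known, and the difficulty lies entirely in the feasible set. The simulation argument is a standard one for chain constructions; compare [22].

**Proposition 3** *Let $k\ge1$, $m=k+1$, $n\ge192m^4$ and $L>0$. There are a convex quadratic $f$ as in (A), and a biaffine $\phi$ as in (B) with $L_1=L$, having the following property. For every randomized method that knows $f$ (respectively $\phi$) and makes at most $k$ projections, there is a polytope in $\Delta$ such that, when $P$ is its indicator function, the output $y$ satisfies*

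$$e(y)\ge\frac{L}{32m^3}\qquad\Big(\text{respectively }e(y)\ge\frac{L}{16m^{3/2}}\Big)$$

*with probability at least $3/4$. The second bound also holds in case (C).*

**Proof.** Let $d=32m^3$ and $\gamma=1/(2m+2)$, and let $\Delta_d$ be the unit simplex in $\mathbb R^d$. For $j,j'\in\{1,\dots,d\}$, define

$$X(j,j')=\{(a,b)\in\Delta_d^2\mid a_i\le\gamma\ \forall i\ne j,\ \ b_i\le\gamma\ \forall i\ne j',\ \ |a_j-b_{j'}|\le\gamma\}.$$

Let $X_0\subseteq X(j,j')$ be the set of pairs in $\Delta_d^2$ all of whose entries are at most $\gamma$.

Put $j_0=1$, and draw $j_1,\dots,j_m$ independently and uniformly. Let $X$ consist of the points

$$x=\frac1{2m}(a^1,b^1,\dots,a^m,b^m),\qquad(a^t,b^t)\in X(j_{t-1},j_t)\quad\forall t.$$

Unused coordinates of $\mathbb R^n$ are fixed at zero. Define an affine map, independent of the random indices, by

$$r(x)=\frac1{2m}\big(a^1-\mathbf e_1,\ a^2-b^1,\ \dots,\ a^m-b^{m-1}\big)=Ax-c.$$

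Each column of $A$ is zero or a signed unit vector. The point given by $a^t=\mathbf e_{j_{t-1}}$ and $b^t=\mathbf e_{j_t}$ lies in $X$ and has $r=0$.

Suppose $x\in X$ has $b^m_{j_m}\le\gamma$. Along the sequence

$$1,\ a^1_{j_0},\ b^1_{j_1},\ a^2_{j_1},\ \dots,\ b^m_{j_m},$$

the value drops by at least $1-\gamma$. The $m$ steps within pairs account for at most $m\gamma$. So $m$ distinct entries of $2m\,r(x)$ have absolute values summing to at least $1/2$, and

$$\|r(x)\|_2\ge\frac1{4m^{3/2}}. \tag{20}$$

A projection onto $X$ splits into $m$ separate problems, one for each pair. Fix the method's random seed. Consider a simulated run whose $s$th projection is answered using $X(j_{t-1},j_t)$ for $t\le s$ and $X_0$ for $t>s$. The $s$th query of this run depends only on $j_1,\dots,j_{s-1}$, and its output depends only on $j_1,\dots,j_k$.

For $t>s$, the simulated answer $(a^t,b^t)$ is determined by the query. Each of its two vectors has at most $1/\gamma$ entries equal to $\gamma$. Hence $a^t_{j_{t-1}}<\gamma$ and $b^t_{j_t}<\gamma$, except with probability at most $2/(\gamma d)$. In that event, $X_0$ and $X(j_{t-1},j_t)$ coincide near the answer. By strict convexity of the objective, the simulated answer is then the true one.

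Likewise, the probability that the simulated output is feasible and has $b^m_{j_m}>\gamma$ is at most $1/(\gamma d)$. The total exceptional probability is at most

$$\frac{2km+1}{\gamma d}\le\frac{8m^3}{d}=\frac14.$$

Averaging over seeds, we can fix the indices so that, with probability at least $3/4$, the true output is infeasible or satisfies (20).

For case (A), take $f=\frac L2\|r\|_2^2$. Its Hessian has entries of absolute value at most $L$, and its minimum on $X$ is zero. So (20) gives the first bound.

For case (B), pad $r$ with zeros to a length $m'<2md$ that is a power of two. Let $H$ be a Hadamard matrix of order $m'$, so that $\|Hr\|_\infty\ge\|r\|_2$. Let $\hat H$ consist of the rows of $H$ and $-H$, and put

$$\phi(u,v)=L\langle v,\hat H(Au-c/2)\rangle,\qquad u\in\tfrac12X,\quad v\in\tfrac12\Delta_{2m'}.$$

This uses at most $192m^4$ coordinates. The entries of $\hat HA$ lie in $[-1,1]$, so $L_1=L$ is valid, with any $L_0$. The block $v$ is projected separately and reveals nothing about $X$.

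We have $\min_u\phi(u,v)\le0$ for all $v$, and $\max_v\phi(u,v)=\frac L4\|Hr(2u)\|_\infty$. Thus (20) gives the second bound. For biaffine $\phi$, the functions $E$ in (B) and (C) coincide. ■

Both examples are instances of (B). Together they give the lower bound of order $(L_0/\epsilon)^{1/3}+(L_1/\epsilon)^{2/3}$ stated in Section 1.

## 7 Discussions and extensions

The proof of Proposition 3 uses only that the kernel is strictly convex and separable, so no other such kernel gives better exponents on these classes. In particular, it applies to Euclidean projections. In the Euclidean norm, $\nabla f$ has Lipschitz constant $L_2=2L$, and $X$ has diameter $R\le m^{-1/2}$. The first bound then gives

$$e(y)\ge\frac{L_2R^2}{64(k+1)^2}.$$

Thus, in the Euclidean setting, the accelerated methods of [21] already make the optimal order of projections in high dimension, even when $f$ is known.

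The projection (11) need not be exact. Suppose $z\in\mathrm{dom}P$ attains its minimum within $\tau^2/(2\eta n^2)$, and let $z^*$ be the exact solution. Property 1 and the strong convexity of $h$ give $z^*_i\le z_i+\tau/n$ for all $i$, so $(z,q-\tau/\eta)$ is a cut. With this cut, $6\tau$ becomes $7\tau$ in (17), which still contradicts (9).

Our method saves projections at the price of additional gradient evaluations, and we claim no gain in total running time. Several questions remain open:

- What is the best trade-off between the numbers of projections and of gradient evaluations?
- Does the exponent $1/3$ persist if $f$ is smooth only on $\Delta$?
- Can Corollary 2 be achieved in polynomial time? The sets $S_j$ in its proof may be exponentially large.
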